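# A Short Proof of Halting for Active Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Active Nearest Neighbor Regressor (ANNR) of Kravberg et al. (2022) halts. If it did not, the refined simplices would accumulate at a polytope with two orthogonal normals, and no simplex of positive lifted volume projects onto such a polytope. The proof uses compactness and one separating hyperplane. It needs no auxiliary lemma, no estimate of volumes or heights, and no separate treatment of interior and boundary queries. It also avoids a false step in the original argument. It shows that the lifted volumes converge to zero for every continuous function and, in dimension at least two, for every bounded one.

## 1. Introduction

An algorithm that approximates an expensive function by choosing its own queries needs a rule for when to stop, and a guarantee that this rule is eventually met. The ANNR (Kravberg et al., 2022) lifts the Delaunay simplices of the current dataset to the graph of the function, selects the one whose lifting has the largest volume, and queries its circumcenter. A circumcenter outside the domain is pulled back to the boundary along the segment joining it to the barycenter. The procedure stops once all lifted volumes are below a threshold. The main theoretical result of Kravberg et al. (2022, Proposition 4.2) is that this always happens for Lipschitz functions.

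Their argument, the only one we are aware of, is a chain of lower bounds. It passes from the volume of a lifting to the volume of its base, then to the circumradius and heights of the base, and finally to distances between queries. Interior and boundary queries are handled separately, the latter through a lemma in Euclidean geometry. The first link of this chain is false: an almost flat simplex can have a large lifting even when the function is Lipschitz (Sec. 5).

We drop the chain altogether and allow the simplices to flatten. A projection from $\mathbb{R}^{m+1}$ to $\mathbb{R}^m$ loses at most one dimension, so simplices with large liftings can flatten in at most *one* direction. We show that infinitely many such simplices would have to flatten in *two*.

This note contributes: *(i)* a short, self-contained proof of the halting guarantee; *(ii)* by the same proof, a weaker hypothesis on the function and a limit in place of a lower limit; *(iii)* examples that locate the gap in the original argument and show that a proof must use more of the boundary rule than that argument does.

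## 2. Related Work

**Delaunay Refinement.** Termination of mesh refinement is classically proved by packing: empty circumballs keep the inserted points apart, and a compact domain has room for only finitely many of them (Chew, 1993; Ruppert, 1995). Chernikov & Chrisochoides (2012) extend such guarantees to points chosen from regions around the circumcenter. Kravberg et al. (2022) follow the packing scheme, and we too borrow from it the idea of playing empty balls against compactness. Unlike these works, we seek no lower bound on the distance between queries. More recently, Tinarrage (2026) proved contraction rates for schemes that refine all simplices of a spherical Delaunay complex at once. Those schemes involve neither a lifted function nor a boundary rule.

**Volumes of Inscribed Simplices.** Thin triangles inscribed in a surface can be much steeper than the surface itself. This goes back to the example of Schwarz and Peano; see Kobayashi & Tsuchiya (2015) for an account and for the role of the circumradius. Our first example in Sec. 5 is an instance of this phenomenon.

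## 3. Method

We recall the algorithm of Kravberg et al. (2022). Fix a compact convex set $A \subseteq \mathbb{R}^m$, a function $f: A \to \mathbb{R}$, a parameter $\lambda \geq 0$ and a finite set $P_0 \subseteq A$ that affinely spans $\mathbb{R}^m$. Convex hulls are written $\langle \cdot \rangle$, and $\mathrm{Vol}$ is $m$-dimensional volume.

### 3.1. Active Nearest Neighbor Regression

**Definition 3.1.** A *Delaunay simplex* of a finite set $P$ is a non-degenerate $m$-simplex with vertices in $P$ whose open circumball contains no point of $P$. We write $\mathrm{Del}_P$ for the set of these simplices.

**Definition 3.2.** The *lifting* of $\sigma = \langle v_0, \dots, v_m \rangle$ is
$$\hat{\sigma} = \langle (v_0, \lambda f(v_0)), \dots, (v_m, \lambda f(v_m)) \rangle \subseteq \mathbb{R}^{m+1}.$$

At step $t$, the ANNR selects a simplex $\sigma_t \in \mathrm{Del}_{P_t}$ with the largest lifted volume $s_t = \mathrm{Vol}(\hat{\sigma}_t)$. It queries the point $p_t$ defined below and sets $P_{t+1} = P_t \cup \{p_t\}$. Given a threshold $\varepsilon > 0$, it halts as soon as $s_t < \varepsilon$.

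### 3.2. Bounding the Query

Let $b_t$, $c_t$ and $R_t$ be the barycenter, circumcenter and circumradius of $\sigma_t$. The query $p_t$ is the last point of $A$ on the segment from $b_t$ to $c_t$. Thus $p_t = c_t$ if $c_t \in A$, and otherwise $p_t$ is the point where the segment crosses $\partial A$.

Let $u_t$ be the unit vector pointing from $b_t$ to $c_t$, chosen arbitrarily if they coincide. The *Euler line* $p_t + \mathbb{R}u_t$ passes through $b_t$, and
$$c_t = p_t + r_t u_t \quad \text{with} \quad 0 \leq r_t \leq \|c_t - b_t\|.$$
The following two properties are immediate from Definition 3.1 and from the convexity of $A$, respectively.

- **(Empty)** $\|c_t - p_k\| \geq R_t$ for all $k < t$.
- **(Exit)** If $r_t > 0$, then $p_t + \tau u_t \notin A$ for all $\tau > 0$.

## 4. Theoretical Results

### 4.1. Geometric Interpretation

We first describe the picture informally. In an infinite run, some step almost repeats an earlier one, with nearly the same simplex, query and Euler line.

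The earlier query lies outside the later open circumball. Hence the later query, and with it the barycenter, is close to the circumsphere. This makes the later simplex thin *along* the Euler line.

The earlier Euler line also cannot pierce the later simplex: beyond the earlier query it is outside $A$, and before that query it is outside the circumball. Yet it passes close to the barycenter. This makes the simplex thin *across* the Euler line as well.

### 4.2. Halting Guarantees

**Proposition 4.1.** *Suppose that $f$ is continuous, or that $m \geq 2$ and $f$ is bounded. If the iteration is continued indefinitely, with any choice of $\sigma_t \in \mathrm{Del}_{P_t}$ at each step, then $\mathrm{Vol}(\hat{\sigma}_t) \to 0$. In particular, the ANNR halts for every $\varepsilon > 0$.*

The complete proof is in Appendix A.

The original statement, that $\liminf_t s_t = 0$ for Lipschitz $f$, is a special case. Since $\sigma_t$ may be chosen freely, the proposition also covers the approximate ANNR, which maximizes over a subset of $\mathrm{Del}_{P_t}$ found by random walks. It further applies to the characteristic functions that Kravberg et al. (2022) study experimentally.

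## 5. Examples

The proof of Proposition 4.1 does not depend on this section. In the first two examples we take $A = [-1,1] \times [0,2]$, $f(x,y) = |x|$, $\lambda = 1$ and $z_\pm = (\pm 1, 0)$.

**Flat Simplices with Large Liftings.** For $q = (x,y) \in A$ with $y > 0$, the triangle $T_q = \langle z_-, z_+, q \rangle$ and its lifting both have a base of length $2$. Computing their heights gives
$$\mathrm{Vol}(T_q) = y, \qquad \mathrm{Vol}(\hat{T}_q) = \sqrt{y^2 + (1-|x|)^2} = \min_{\pm} \|q - z_\pm\|. \tag{1}$$
For $q = (0,y)$ with $y \to 0$, the first volume tends to zero while the second exceeds $1$. The original proof (Kravberg et al., 2022, Proposition A.3) starts by asserting that, for Lipschitz $f$ and given $\varepsilon > 0$, there is a $\delta > 0$ such that $\mathrm{Vol}(\hat{\sigma}) > \varepsilon$ implies $\mathrm{Vol}(\sigma) > \delta$. These triangles disprove that assertion.

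**The Role of the Boundary Rule.** The original argument uses nothing about a boundary query except that it is a point of $A$ on the segment from $b_t$ to $c_t$. No proof can succeed with that information alone.

**Proposition 5.1.** *In the setting above, let $P_0$ consist of the four corners of $A$. Modify the ANNR so that it queries $c_t$ when $c_t$ is interior to $A$, and $b_t$ otherwise. Then $s_t \geq 1/20$ for all $t$.*

This is proved in Appendix B.

**Dimension One.** Boundedness does not suffice when $m = 1$. Take $A = [0,1]$, $P_0 = \{0,1\}$, $f = \mathbf{1}_{x > 1/2}$ and $\lambda = 1$. Two consecutive datapoints always straddle the jump, so $s_t \geq 1$ for all $t$.

## 6. Conclusion and Future Work

We derived the halting guarantee for the ANNR from two properties of the algorithm: circumballs are empty, and a displaced query sits where the Euler line leaves the domain. The argument is qualitative. A natural next question is the optimal dependence of the number of queries on $\varepsilon$.

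## A. Proof of the Theoretical Result

We use the separation theorem in the following form: a line that misses a non-empty open convex subset of $\mathbb{R}^m$ lies in a hyperplane that also misses it (Rockafellar, 1970, Theorem 11.2).

**Proposition 4.1 (restated).** *Suppose that $f$ is continuous, or that $m \geq 2$ and $f$ is bounded. Then $\mathrm{Vol}(\hat{\sigma}_t) \to 0$ for any choice of the simplices $\sigma_t \in \mathrm{Del}_{P_t}$.*

*Proof.* Suppose that $\mathrm{Vol}(\hat{\sigma}_t) \geq \varepsilon > 0$ for infinitely many $t$. Since $A$ and $f$ are bounded, these steps have a subsequence along which $p_t$, $u_t$ and the vertices of $\hat{\sigma}_t$ all converge. Renumber it by $t = 0, 1, 2, \dots$, which preserves (Empty) and (Exit). Let $u$, $b$ and $v_0, \dots, v_m$ be the limits of $u_t$, $b_t$ and the vertices of $\sigma_t$.

The polytope $\sigma = \langle v_0, \dots, v_m \rangle$ is the projection of an $m$-simplex in $\mathbb{R}^{m+1}$ of volume at least $\varepsilon$, so $\dim \sigma \geq m - 1$. It is not a single point (for $m = 1$, by continuity of $f$), so $\liminf R_t > 0$. Since $p_t - p_{t-1} \to 0$, we have $c_t - p_{t-1} = r_t u_t + o(1)$, and (Empty) gives
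$$r_t \geq R_t - o(1). \tag{2}$$

*First normal.* By (2), every $x \in \sigma_t$ satisfies
$$u_t \cdot (x - b_t) = \|c_t - b_t\| + u_t \cdot (x - c_t) \geq r_t - R_t \geq -o(1). \tag{3}$$

*Second normal.* By (2), $\liminf r_t > 0$. Hence for large $t$,
$$r_{t-1} > 0 \qquad \text{and} \qquad u_{t-1} \cdot (c_t - p_{t-1}) = r_t \, u_{t-1} \cdot u_t + o(1) > 0.$$
Consider the point $p_{t-1} + \tau u_{t-1}$. For $\tau > 0$ it lies outside $A$, by the first inequality and (Exit). For $\tau \leq 0$ its distance from $c_t$ is at least $\|c_t - p_{t-1}\| \geq R_t$, by the second inequality and (Empty). So the Euler line of $\sigma_{t-1}$ misses the interior of $\sigma_t$. This line contains $b_{t-1}$, and separation gives a unit vector $w_t \perp u_{t-1}$ such that every $x \in \sigma_t$ satisfies
$$w_t \cdot (x - b_{t-1}) \geq 0. \tag{4}$$

Let $w$ be an accumulation point of $(w_t)$, so that $u$ and $w$ are orthonormal. In the limit, (3) and (4) give $u \cdot (v_i - b) \geq 0$ and $w \cdot (v_i - b) \geq 0$ for all $i$. Since $\sum_i (v_i - b) = 0$, all these inequalities are equalities. Thus $\dim \sigma \leq m - 2$, a contradiction. $\square$

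## B. Details of the Examples

*Proof of Proposition 5.1.* All queries are interior to $A$. Hence the bottom side $\langle z_-, z_+ \rangle$ contains no other datapoint, and it is always an edge of some Delaunay triangle $T_q$. By (1), it suffices to show that every datapoint other than $z_\pm$ has distance at least $1/20$ from both $z_-$ and $z_+$.

This holds for $P_0$. Assume it holds for $P_t$, so that $s_t \geq 1/20$, and suppose that $\|p_t - z\| < 1/20$ for some $z \in \{z_-, z_+\}$. Take orthonormal coordinates with origin $z$ in which $A = [0,2]^2$. Then $\sigma_t \subseteq [0, 3/20]^2$:

- If $p_t = b_t$, each coordinate is non-negative on the three vertices and has mean below $1/20$.
- If $p_t = c_t$, then $R_t \leq \|c_t - z\| < 1/20$, so every vertex is within $1/10$ of $z$.

On this square $f$ is affine with gradient of norm $1$. Therefore
$$s_t = \sqrt{2}\,\mathrm{Vol}(\sigma_t) \leq \sqrt{2}\,(3/20)^2 < 1/20,$$
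a contradiction. So the claim holds for $P_{t+1}$. $\square$
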